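# A Short Proof of the SCALE Generalization Bound using Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatzipantazis, Pertigkiozoglou, Daniilidis and Dobriban derive the SCALE algorithm for learning data augmentations from a generalization bound that is uniform over model weights and augmentation distributions. Their proof randomizes the weights, applies a PAC-Bayes theorem, removes the randomization, and tunes its variance. We give a short proof that needs none of these operations. Markov's inequality controls one random variable, and a *reflection* of the weight space about a given model bounds that variable from below. Beyond calculus and basic probability, the only tool is Hoeffding's lemma. We obtain the full theorem, with the same assumptions and regularizer, and with a remainder no larger than the original one at any sample size.

## 1 Introduction

When the same sample is used to fit a model and to choose its augmentations, a generalization guarantee has to cover both choices at once. Chatzipantazis et al. (2023, Theorem 3.1) give such a guarantee for Transformed Risk Minimization (TRM). Their penalty is a weight decay term plus a regularizer for the augmentations, and it defines the training objective of SCALE.

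The theorem concerns deterministic weights, but its proof goes through random ones. It places a Gaussian posterior around the weights and applies a PAC-Bayes theorem. It then returns to the original model through three lemmas, evaluates a Gaussian divergence, and optimizes the posterior variance. The general derandomization methods discussed in Section 5 also pass through an auxiliary posterior.

We look for a proof that is:

1. *Direct*: no posterior on the weights has to be chosen, removed or tuned.
2. *Elementary*: it invokes no PAC-Bayes theorem, covering estimate or empirical process bound.
3. *Lossless*: it keeps the exact penalty, and its remainder does not depend on the number or ranges of the augmentations.

The idea is that a Lipschitz function has no narrow peaks. A large generalization gap at one weight vector therefore makes the Gaussian average of the exponentiated gap large. Pairing the points $w+u$ and $w-u$ turns this observation into a two-line inequality, in which weight decay appears with the required coefficient. Our contributions are the following:

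1. We prove the SCALE bound from this inequality (Theorem 3.1). The whole proof is in Appendix A.1.
2. We check that the remainder is at most the explicit one of Chatzipantazis et al., and that the argument covers their extension to unbounded losses (Section 4). The proof of the theorem does not use this section.

## 2 The Transformed Risk

All definitions in this section are those of Chatzipantazis et al. (2023).

### 2.1 Preliminaries on Transformed Risk Minimization

Let $S=\{(X_j,Y_j)\}_{j=1}^n$ be an i.i.d. sample from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. The models $h_w$ are indexed by a set $W\subseteq\mathbb R^p$, and $l$ is a loss function. The transformations $g_t:\mathcal X\to\mathcal X$ are indexed by
$$
t\in T:=\prod_{i=1}^k[-A_i,A_i]\times\prod_{i=k+1}^K\{0,\dots,N_i-1\}.
$$
In SCALE, $g_t$ is a composition of $K$ blocks, and $t_i=0$ switches off block $i$. We use only that $l(h_w(g_tx),y)$ is measurable in $(t,x,y)$. For a distribution $Q$ on $T$, the population and empirical transformed risks are
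$$
R_{TRM}(h_w,Q)=\mathbb E_{t\sim Q}\,\mathbb E_{(X,Y)\sim\mathcal D}\,l(h_w(g_tX),Y),
\qquad
R_{TRM,n}(h_w,Q)=\mathbb E_{t\sim Q}\,\frac1n\sum_{j=1}^n l(h_w(g_tX_j),Y_j).
$$

### 2.2 Parametrization of $Q$ and the Regularizer

Let $\Theta$ consist of all $\theta=(\alpha_1,\dots,\alpha_k,\pi_1,\dots,\pi_K)$ with $\alpha_i\in(0,A_i]$ and $\pi_i\in[0,1]$. With $\mathrm U$ denoting a uniform distribution, set
$$
Q_\theta=\prod_{i=1}^K\big((1-\pi_i)\delta_0+\pi_i\,\mathrm U(J_i)\big),
\qquad
J_i=\begin{cases}[-\alpha_i,\alpha_i],& i\le k,\\ \{0,\dots,N_i-1\},& i>k.\end{cases}
$$
Fix $\beta\in(0,1)$. The augmentation prior $P$ is the member of this family with every $\alpha_i=A_i$ and every $\pi_i=1-\beta$.

Write $\mathrm{kl}(q,\bar q)=q\log\frac q{\bar q}+(1-q)\log\frac{1-q}{1-\bar q}$, where a term with coefficient zero is zero. The SCALE regularizer is
$$
\mathrm{Reg}(\theta)=\sum_{i=1}^K\big(\mathrm{kl}(q_i,\bar q_i)+q_i\log m_i\big),\tag{1}
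$$
where
$$
(q_i,\bar q_i,m_i)=\begin{cases}\big(\pi_i,\ 1-\beta,\ A_i/\alpha_i\big),& i\le k,\\[2pt] \big((1-\tfrac1{N_i})\pi_i,\ (1-\tfrac1{N_i})(1-\beta),\ 1\big),& i>k.\end{cases}
$$
The summands are the terms $K_i(\alpha_i,\pi_i)$ and $K_i(\pi_i)$ of the original statement. For both kinds of block, $q_i$ and $\bar q_i$ are the probabilities of $t_i\ne0$ under $Q_\theta$ and $P$. The number $m_i$ is the size of the full range of $t_i$ divided by the size of $J_i$.

## 3 The SCALE Bound by Reflection

Fix $w_0\in W$, $s>0$ and $\delta\in(0,1)$. For $V\sim\mathcal N(0,s^2I_p)$ and $\Lambda\ge0$, define
$$
\kappa(\Lambda):=\mathbb E\,e^{-\Lambda\|V\|}\in(0,1].
$$

**Theorem 3.1 (SCALE generalization bound).** *Suppose that $l$ takes values in $[a,b]$, and that $w\mapsto l(h_w(x),y)$ is $L$-Lipschitz on $W$ for every $(x,y)$. With probability at least $1-\delta$ over $S$, all $w\in W$ and $\theta\in\Theta$ satisfy*
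$$
R_{TRM}(h_w,Q_\theta)\le R_{TRM,n}(h_w,Q_\theta)+\frac1{\sqrt n}\left(\frac{\|w-w_0\|^2}{2s^2}+\mathrm{Reg}(\theta)\right)+c_n,\tag{2}
$$
*where*
$$
c_n:=\frac1{\sqrt n}\left(\frac{(b-a)^2}{8}+\log\frac1\delta+\log\frac1{\kappa(2L\sqrt n)}\right)\tag{3}
$$
*tends to zero as $n\to\infty$.*

Appendix A.1 contains the proof. It bounds a single random variable $M$, the prior average of the exponentiated generalization gap, from both sides:

1. **One event:** Hoeffding's lemma and Markov's inequality bound $M$ from above.
2. **Weights:** Reflection about $w$ bounds $M$ from below by an average over the augmentations alone, with the weights fixed at $w$.
3. **Augmentations:** Jensen's inequality changes that average from $P$ to $Q_\theta$, at the cost $\mathrm{Reg}(\theta)$.

## 4 The Remainder in Explicit Form

The statement of Chatzipantazis et al. asks only that the remainder vanish, but their appendix also gives a formula for it. The next estimate, proved in Appendix A.2, compares that formula with (3).

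**Proposition 4.1 (Upper Bound).** *For all $\Lambda\ge0$ and $\sigma>0$,*
$$
\log\frac1{\kappa(\Lambda)}\le p\log\frac s\sigma-\frac p2+\frac{p\sigma^2}{2s^2}+\Lambda\sigma\sqrt p .
$$

Taking $\Lambda=2L\sqrt n$ and $\sigma=\sqrt p/\Lambda$ gives the following.

**Corollary 4.2 (No loss in the remainder).** *If $L>0$, then for every $n\ge1$,*
$$
c_n\le\frac1{\sqrt n}\left(p\log\frac{2Ls\sqrt n}{\sqrt p}+\frac{p^2}{8nL^2s^2}+\log\frac1\delta+\frac{(b-a)^2}8+\frac p2\right).
$$

The right side is the original remainder. There, the term $(b-a)^2/8$ is written as half the sub-Gaussian variance factor of the loss. We have inserted the value $(b-a)^2/4$ of that factor for losses in $[a,b]$.

**Remark 4.3 (Unbounded losses).** The original appendix also treats integrable Lipschitz losses on $W=\mathbb R^p$ under the *Hoeffding assumption* of Alquier et al. (2016), with a parameter $\lambda>0$ and a function $f(\lambda,n)$. To cover this case, replace $\sqrt n$ by $\lambda$ in the definition of $\Delta$ in Appendix A.1.3. The assumption then gives $\mathbb E_SM\le e^{f(\lambda,n)}$, and Steps 2 and 3 are unchanged. We obtain (2) with $1/\lambda$ in place of $1/\sqrt n$ and with remainder
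$$
\frac1\lambda\left(f(\lambda,n)+\log\frac1\delta+\log\frac1{\kappa(2L\lambda)}\right).
$$
By Proposition 4.1, this implies their general bound for every posterior variance $\sigma^2$.

## 5 Related Work

**Data augmentation.** The theorem is due to Chatzipantazis et al. (2023), as is the device of treating $h_w\circ g_t$ as one predictor indexed by $(w,t)$. Theirs is the only earlier proof of the theorem that we know. Bouyahia et al. (2026) study augmentation through information-theoretic bounds on the expected generalization gap, which are guarantees of a different kind.

**PAC-Bayes and derandomization.** Our Steps 1 and 3 are standard. They occur in the proof of Catoni's bound (see Alquier, 2024, Theorem 2.1), and Step 3 is the easy half of the Donsker–Varadhan formula.

The simplification lies in the treatment of the weights. For Lipschitz losses, Viallard et al. (2024) use an intermediate distribution, at the cost of its divergence from the prior and a Wasserstein distance. Li and Xu (2026, Appendix B.2) take as posterior the prior conditioned on a ball around the predictor, which leaves a radius to choose and the prior mass of the ball to estimate. Lemire Paquin et al. (2026) return from a posterior to its mean by a Rademacher complexity bound under smoothness assumptions. Each of these routes needs a PAC-Bayes theorem, an auxiliary distribution, an estimate of its divergence, and an estimate of the cost of removing it. For the weights in the present theorem, Lemma A.1 replaces all four.

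**Gaussian shifts.** Symmetrizing in $\pm u$ is the classical way to prove that $\gamma(C+h)\ge e^{-\|h\|^2/2}\gamma(C)$ for a standard Gaussian measure $\gamma$ and a symmetric set $C$. This inequality is usually attributed to Borell; see Kuelbs et al. (1994) on shifted balls. Lemma A.1 is a functional form of it, and we claim no novelty for the symmetrization. Controlling a maximum by an integral of exponentials is also classical, under the names method of mixtures and pseudo-maximization (de la Peña et al., 2007). Our contribution is to use these ideas to remove derandomization from the SCALE bound with no loss in its constants.

## 6 Conclusion

The SCALE bound follows from one exponential moment, one reflection, and one application of Jensen's inequality. The weight decay term comes from the parallelogram law, and the augmentation regularizer is the mean logarithm of a piecewise constant density. The argument applies to any weight set $W\subseteq\mathbb R^p$ and leaves no parameter to optimize.

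## A Appendix

### A.1 Proof of the SCALE Bound (Theorem 3.1)

#### A.1.1 Preliminaries

We use Hoeffding's lemma (Hoeffding, 1963): *if $\xi$ has mean zero and takes values in an interval of length $c$, then $\mathbb Ee^{\xi}\le e^{c^2/8}$.*

Write $\ell(w,t;x,y)=l(h_w(g_tx),y)$. If $W\neq\mathbb R^p$, choose a countable dense set $W_0\subseteq W$ and, following McShane (1934), extend $\ell$ to all $v\in\mathbb R^p$ by
$$
\min\Big\{b,\ \inf_{w\in W_0}\big[\ell(w,t;x,y)+L\|v-w\|\big]\Big\}.
$$
The extension agrees with $\ell$ on $W$, is jointly measurable, takes values in $[a,b]$, and is $L$-Lipschitz in $v$.

#### A.1.2 Reflection Lemma

**Lemma A.1.** *If $\phi:\mathbb R^p\to\mathbb R$ is $\Lambda$-Lipschitz, then for every $w\in\mathbb R^p$,*
$$
\mathbb E_V\,e^{\phi(w_0+V)}\ \ge\ \kappa(\Lambda)\,\exp\Big(\phi(w)-\frac{\|w-w_0\|^2}{2s^2}\Big).
$$

*Proof.* Put $F(v)=\phi(v)-\|v-w_0\|^2/(2s^2)$. The Lipschitz property and the parallelogram law give
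$$
\frac{F(w+u)+F(w-u)}2\ \ge\ F(w)-\Lambda\|u\|-\frac{\|u\|^2}{2s^2}.
$$
Hence, by the inequality of arithmetic and geometric means,
$$
\int e^{F(v)}\,dv=\int\frac{e^{F(w+u)}+e^{F(w-u)}}2\,du\ \ge\ e^{F(w)}\int e^{-\Lambda\|u\|-\|u\|^2/(2s^2)}\,du .
$$
Divide by $(2\pi s^2)^{p/2}$. $\qquad\blacksquare$

#### A.1.3 Generalization Bound

*Proof of Theorem 3.1.* Define
$$
\Delta(v,t)=\sqrt n\Big(\mathbb E_{(X,Y)\sim\mathcal D}\,\ell(v,t;X,Y)-\frac1n\sum_{j=1}^n\ell(v,t;X_j,Y_j)\Big),
\qquad
M=\mathbb E_{t\sim P}\,\mathbb E_V\,e^{\Delta(w_0+V,\,t)}.
$$

**Step 1 (One event):** For fixed $(v,t)$, the variable $\Delta(v,t)$ is a sum of $n$ independent centered terms, each in an interval of length $(b-a)/\sqrt n$. Hoeffding's lemma and Tonelli's theorem give $\mathbb E_SM\le e^{(b-a)^2/8}$. By Markov's inequality, with probability at least $1-\delta$,
$$
\log M\le\frac{(b-a)^2}8+\log\frac1\delta.\tag{4}
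$$
This event involves neither $w$ nor $\theta$. The next two steps hold for every sample, every $w\in W$ and every $\theta\in\Theta$.

**Step 2 (Weights):** For each $t$, the function $\Delta(\cdot,t)$ is $2L\sqrt n$-Lipschitz. Apply Lemma A.1 to it, average over $t\sim P$, and take logarithms:
$$
\log M\ \ge\ \log\kappa(2L\sqrt n)-\frac{\|w-w_0\|^2}{2s^2}+\log\mathbb E_{t\sim P}\,e^{\Delta(w,t)}.\tag{5}
$$

**Step 3 (Augmentations):** The distribution $Q_\theta$ has density $r(t)=\prod_ir_i(t_i)$ with respect to $P$. Comparing the atoms at zero and the uniform parts shows that $r_i$ equals $(1-q_i)/(1-\bar q_i)$ at $0$, equals $m_iq_i/\bar q_i$ on $J_i\setminus\{0\}$, and vanishes elsewhere. Under $Q_\theta$, the first two cases have probabilities $1-q_i$ and $q_i$. Thus $\mathbb E_{Q_\theta}\log r=\mathrm{Reg}(\theta)$ by (1). Restricting to $\{r>0\}$ and then using Jensen's inequality,
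$$
\log\mathbb E_{t\sim P}\,e^{\Delta(w,t)}\ \ge\ \log\mathbb E_{t\sim Q_\theta}\frac{e^{\Delta(w,t)}}{r(t)}\ \ge\ \mathbb E_{t\sim Q_\theta}\Delta(w,t)-\mathrm{Reg}(\theta).\tag{6}
$$

Since $\mathbb E_{t\sim Q_\theta}\Delta(w,t)=\sqrt n\,\big(R_{TRM}(h_w,Q_\theta)-R_{TRM,n}(h_w,Q_\theta)\big)$, inequalities (4), (5) and (6) together give (2).

Finally, $c_n\ge0$, and $\kappa(2L\sqrt n)\ge e^{-2L\sqrt n\,\varepsilon}\,\mathbb P(\|V\|\le\varepsilon)$ for every $\varepsilon>0$. This probability is positive and does not depend on $n$. Hence $\limsup_nc_n\le2L\varepsilon$ for every $\varepsilon>0$, so $c_n\to0$. $\qquad\blacksquare$

**Discussion.** Lemma A.1 is an equality for $\phi(v)=-\Lambda\|v-w_0\|$ and $w=w_0$. So $\kappa(\Lambda)$ is the best constant in that lemma, which explains why no tuning step remains. We do not claim that (3) is the smallest remainder for which (2) holds.

### A.2 Proof of the Upper Bound (Proposition 4.1)

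*Proof.* Let $Z\sim\mathcal N(0,I_p)$. Substituting $u=\sigma z$ in the integral that defines $\kappa$ gives
$$
\kappa(\Lambda)=\Big(\frac\sigma s\Big)^p\,\mathbb E\exp\Big(-\Lambda\sigma\|Z\|+\Big(1-\frac{\sigma^2}{s^2}\Big)\frac{\|Z\|^2}2\Big).
$$
By Jensen's inequality, together with $\mathbb E\|Z\|^2=p$ and $\mathbb E\|Z\|\le\sqrt p$,
$$
\log\kappa(\Lambda)\ \ge\ p\log\frac\sigma s-\Lambda\sigma\sqrt p+\frac p2-\frac{p\sigma^2}{2s^2}.\qquad\blacksquare
$$
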